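# A Short Convergence Proof for the Generalized Penalty Method for Elliptic Variational–Hemivariational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P$ be a constrained elliptic variational–hemivariational inequality in a reflexive Banach space, with a demicontinuous, strongly monotone operator and the usual smallness condition. Let $\mathcal P_n$ be the unconstrained inequalities built from monotone demicontinuous operators $P_n$ and parameters $\lambda_n\to0$. Xiao and Sofonea proved, under two conditions linking $P_n$ to the constraint set and further conditions on the data, that the solutions of $\mathcal P_n$ converge strongly to the solution of $\mathcal P$. We give a short proof of their theorem, based on one inequality which bounds the penalty terms and also controls the error. We keep the two linking conditions, but need neither their Lipschitz and growth conditions on the nonsmooth terms nor their two weak upper semicontinuity conditions. Unique solvability is proved as well, so only textbook results are quoted.

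**Keywords** Variational–hemivariational inequality · Penalty method · Monotone bifunction · Strong convergence

**Mathematics Subject Classification** 49J40 · 47J20 · 47H05

## 1 Introduction

Variational–hemivariational inequalities combine two kinds of nonsmooth terms, one convex and the other locally Lipschitz. They are the weak form of many contact problems, and the monograph [13] gives an account of their theory.

Throughout, $X$ is a real reflexive Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. The data are a set $K\subset X$, an operator $A:X\to X^*$, a function $\varphi:X\times X\to\mathbb R$, a locally Lipschitz function $j:X\to\mathbb R$ with Clarke derivative $j^0$, and $f\in X^*$.

**Problem $\mathcal P$.** *Determine $u\in K$ satisfying*
$$\langle Au,v-u\rangle+\varphi(u,v)-\varphi(u,u)+j^0(u;v-u)\ge\langle f,v-u\rangle\qquad\forall\,v\in K.\tag{1}$$

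Unique solvability, and convergence of the penalty method with a fixed penalty operator, were established in [8, 13]. Xiao and Sofonea [16] allowed the penalty operator to vary. Given $P_n:X\to X^*$ and $\lambda_n>0$, they studied the following problem.

**Problem $\mathcal P_n$.** *Determine $u_n\in X$ satisfying*
$$\begin{aligned}\langle Au_n,v-u_n\rangle&+\frac1{\lambda_n}\langle P_nu_n,v-u_n\rangle+\varphi(u_n,v)-\varphi(u_n,u_n)\\&+j^0(u_n;v-u_n)\ge\langle f,v-u_n\rangle\qquad\forall\,v\in X.\end{aligned}\tag{2}$$

Their main result, [16, Theorem 10], gives conditions under which $u_n\to u$. Its proof bounds $\{u_n\}$ by estimating each term of (2), and shows that a weak cluster point lies in $K$. It then passes to the limit term by term to see that this point solves (1), identifies it with $u$, and upgrades weak convergence to strong convergence. The limit passage needs the pseudomonotonicity of $A$ and weak upper semicontinuity conditions on $\varphi$ and $j^0$.

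Han and Sofonea [7] follow the same scheme for a discretized method with a fixed penalty operator, under compactness assumptions. Direct comparisons with $u$ are known in more special settings. Sofonea and Xiao [14, Theorem 14] use one for approximating sequences that lie in $K$. Gariboldi, Ochal, Sofonea and Tarzia [6] use one for variational inequalities in Hilbert spaces with Lipschitz $A$, and apply it to a fixed penalty operator.

This paper has two aims. The first is to prove the whole theorem of [16] without passing to the limit in (2). We derive a single inequality, (15) below, with a free parameter $v\in X$. Letting $v$ vary shows that $\lambda_n^{-1}P_nu_n$ is bounded. Taking $v=u$ then bounds $u_n$ and reduces convergence to the weak lower semicontinuity of one fixed convex function. The second aim is to show that four hypotheses of [16], listed in Remark 7, can be deleted.

Several ingredients are borrowed. Writing the problem in terms of a monotone bifunction is standard in equilibrium theory [1], where penalty methods have also been studied [11]. Exchanging the two arguments of the bifunction is Minty's device [9]. The normalization used with the uniform boundedness principle comes from the classical proof that monotone operators are locally bounded; see [5] and [17, Chapter 26]. The comparison with zeros of $P_n$, and the way a weak limit is placed in $K$, follow [16]. Our contribution is to combine these ideas into the argument around (15).

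Section 2 contains the hypotheses, one lemma and the solvability of $\mathcal P$. The convergence theorem is proved in Section 3, and Section 4 treats particular cases.

## 2 Preliminaries

We write $\|\cdot\|$ for the norms of both $X$ and $X^*$, $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. For a locally Lipschitz function $j$,
$$j^0(x;z)=\limsup_{y\to x,\ t\downarrow0}\frac{j(y+tz)-j(y)}t,\qquad \partial j(x)=\{\zeta\in X^*:\langle\zeta,z\rangle\le j^0(x;z)\ \ \forall z\in X\}.$$

**Definition 1.** An operator $B:X\to X^*$ is called

- (a) *monotone* if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y\in X$;
- (b) *demicontinuous* if $x_n\to x$ implies $Bx_n\rightharpoonup Bx$;
- (c) *pseudomonotone* if it is bounded on bounded sets and if $x_n\rightharpoonup x$ and $\limsup\langle Bx_n,x_n-x\rangle\le0$ together imply $\liminf\langle Bx_n,x_n-v\rangle\ge\langle Bx,x-v\rangle$ for all $v\in X$.

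The following textbook facts are all that we quote.

**Proposition 2.**

- (a) *If $j$ is locally Lipschitz, then $j^0(x;\cdot)$ is sublinear and continuous, $\partial j(x)\neq\emptyset$, and $j^0$ is upper semicontinuous on $X\times X$ for the norm topology* [3, Section 2.1].
- (b) *A convex lower semicontinuous function $X\to\mathbb R$ is weakly lower semicontinuous and has a continuous affine minorant* [4, Chapter I].
- (c) *Bounded closed convex subsets of $X$ are weakly compact, and bounded sequences in $X$ have weakly convergent subsequences* [2, Chapter 3].
- (d) *A pointwise bounded sequence in $X^*$ is bounded in norm* [2, Chapter 2].
- (e) *If $a$ is a real $k\times k$ matrix and $\Delta\subset\mathbb R^k$ is the set of probability vectors, then $\min_{t\in\Delta}\max_{s\in\Delta}s^Tat=\max_{s\in\Delta}\min_{t\in\Delta}s^Tat$* [15].

Our hypotheses on the data are as follows, where $m_A>0$ and $\alpha_\varphi,\alpha_j\ge0$ are constants and the inequalities hold for all values of the variables in $X$.

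$$K\text{ is nonempty, closed and convex.}\tag{3}$$
$$A\text{ is demicontinuous and }\ \langle Ax-Ay,x-y\rangle\ge m_A\|x-y\|^2.\tag{4}$$
$$\begin{cases}\varphi(x,\cdot)\text{ is convex and lower semicontinuous, and}\\ \varphi(x_1,y_2)-\varphi(x_1,y_1)+\varphi(x_2,y_1)-\varphi(x_2,y_2)\le\alpha_\varphi\|x_1-x_2\|\,\|y_1-y_2\|.\end{cases}\tag{5}$$
$$j\text{ is locally Lipschitz and }\ j^0(x;y-x)+j^0(y;x-y)\le\alpha_j\|x-y\|^2.\tag{6}$$
$$m:=m_A-\alpha_\varphi-\alpha_j>0.\tag{7}$$
$$f\in X^*.\tag{8}$$

Define
$$F(x,y)=\langle Ax-f,y-x\rangle+\varphi(x,y)-\varphi(x,x)+j^0(x;y-x).\tag{9}$$
Then (1) says that $F(u,v)\ge0$ for all $v\in K$.

**Lemma 3.** *Under (4)–(8), for all $x,y\in X$:*

- (a) *$F(x,x)=0$, and $F(x,\cdot)$ is convex and lower semicontinuous;*
- (b) *$F(x,y)+F(y,x)\le-m\|x-y\|^2$;*
- (c) *for each $\mu>0$, the function $z\mapsto F(x,z)+\mu\|z-x\|^2$ is bounded below and tends to $+\infty$ as $\|z\|\to\infty$.*

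*Proof.* Part (a) follows from (5) and Proposition 2(a). For (b), add the inequalities in (4), (5) and (6), taking $x_1=y_1=x$ and $x_2=y_2=y$ in (5). Part (c) holds because $F(x,\cdot)$ has a continuous affine minorant. ∎

The next result is proved in [8, 13] under an additional growth condition on $\partial j$. We give the classical argument for monotone problems (compare [1, 9]), so that no work is left to a citation. Only its conclusion is used later.

**Theorem 4.** *Under (3)–(8), Problem $\mathcal P$ has exactly one solution.*

*Proof.* Two solutions $u,u'$ satisfy $0\le F(u,u')+F(u',u)\le-m\|u-u'\|^2$, so they coincide.

For existence, put $H(x,y)=F(x,y)+\frac m2\|x-y\|^2$. By Lemma 3, the sets
$$S(x)=\{y\in K:H(x,y)\le0\},\qquad x\in K,$$
are bounded, closed and convex, hence weakly compact. Given $x_1,\dots,x_k\in K$, let $a_{il}=H(x_i,x_l)$. Lemma 3(b) gives $a_{il}+a_{li}\le0$, so $s^Tas\le0$ for all $s\in\Delta$. By Proposition 2(e), some $t\in\Delta$ satisfies $\sum_la_{il}t_l\le0$ for every $i$. By convexity, $\sum_lt_lx_l$ belongs to every $S(x_i)$. Compactness now gives a point $u\in\bigcap_{x\in K}S(x)$. In particular, $F(x,u)\le0$ for all $x\in K$.

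Let $v\in K$ and $x_\tau=u+\tau(v-u)$ with $0<\tau<1$. Then
$$0=F(x_\tau,x_\tau)\le(1-\tau)F(x_\tau,u)+\tau F(x_\tau,v)\le\tau F(x_\tau,v).$$
Applying (5) to the $\varphi$-terms of $F(x_\tau,v)$, we get
$$0\le\langle Ax_\tau-f,v-x_\tau\rangle+\varphi(u,v)-\varphi(u,x_\tau)+\alpha_\varphi\|x_\tau-u\|\,\|v-x_\tau\|+j^0(x_\tau;v-x_\tau).$$
Let $\tau\downarrow0$. Since $A$ is demicontinuous, $\varphi(u,\cdot)$ is lower semicontinuous and $j^0$ is upper semicontinuous, we obtain $F(u,v)\ge0$. ∎

## 3 Main Results

For every $n\in\mathbb N$ we assume that
$$P_n:X\to X^*\text{ is monotone and demicontinuous,}\qquad\lambda_n>0.\tag{10}$$

**Theorem 5.** *Under (4)–(8) and (10), each Problem $\mathcal P_n$ has exactly one solution.*

*Proof.* The operator $A+\lambda_n^{-1}P_n$ satisfies (4). Apply Theorem 4 to it with $K=X$. ∎

For convergence we add three hypotheses, which are (14)–(16) of [16].

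$$\text{For each }v\in K\text{ there are }v_n\in X\text{ with }P_nv_n=0\text{ for all }n\text{ and }v_n\to v.\tag{11}$$
$$\lambda_n\to0.\tag{12}$$
$$\begin{cases}\text{There is an operator }P:X\to X^*\text{ such that:}\\ \text{(a) if }z_n\rightharpoonup w\text{ and }\limsup\langle P_nz_n,z_n-w\rangle\le0,\text{ then}\\ \qquad\liminf\langle P_nz_n,z_n-v\rangle\ge\langle Pw,w-v\rangle\text{ for all }v\in X;\\ \text{(b) }Pw=0\text{ implies }w\in K.\end{cases}\tag{13}$$

**Theorem 6.** *Under (3)–(8) and (10)–(13), the solutions $u_n$ of $\mathcal P_n$ converge strongly in $X$ to the solution $u$ of $\mathcal P$.*

*Proof.* By (11), choose $v_n\to u$ with $P_nv_n=0$. Set
$$\delta_n=\|v_n-u\|,\qquad\xi_n=\lambda_n^{-1}P_nu_n,\qquad h_v(x)=F(v,x)+m\|x-v\|^2.$$
For every $v\in X$, the monotonicity of $P_n$, inequality (2) and Lemma 3(b) give, in this order,
$$\langle\xi_n,v_n-v\rangle\le\langle\xi_n,u_n-v\rangle\le F(u_n,v)\le-h_v(u_n).\tag{14}$$
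Consequently,
$$\boxed{\ \langle\xi_n,u-v\rangle+h_v(u_n)\le\delta_n\|\xi_n\|\qquad\forall\,v\in X,\ n\in\mathbb N.\ }\tag{15}$$

**(i)** *The sequence $\{\xi_n\}$ is bounded.* Let $z\in X$ and take $v=u-z$ in (15). Since $h_{u-z}$ is bounded below by Lemma 3(c),
$$\frac{\langle\xi_n,z\rangle}{1+\delta_n\|\xi_n\|}\le1+|\inf h_{u-z}|<\infty\qquad\forall\,n\in\mathbb N.$$
The same applies to $-z$. By the uniform boundedness principle there is $M$ with $\|\xi_n\|\le M(1+\delta_n\|\xi_n\|)$ for all $n$. Hence $\|\xi_n\|\le2M$ as soon as $M\delta_n\le\frac12$.

It follows from (12), and from (15) with $v=u$, that
$$P_nu_n=\lambda_n\xi_n\to0\qquad\text{and}\qquad\limsup h_u(u_n)\le0.\tag{16}$$
By Lemma 3(c), $\{u_n\}$ is therefore bounded. Let $\ell=\limsup\|u_n-u\|$, and choose an infinite set $N\subset\mathbb N$ along which $\|u_n-u\|\to\ell$ and $u_n\rightharpoonup w$ for some $w\in X$.

**(ii)** *The point $w$ belongs to $K$.* Condition (13)(a) concerns full sequences, so put $z_n=u_n$ for $n\in N$ and $z_n=w$ otherwise. Then $z_n\rightharpoonup w$, and $\langle P_nz_n,z_n-w\rangle\to0$ by (16). Thus, for all $v\in X$,
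$$\langle Pw,w-v\rangle\le\liminf\langle P_nz_n,z_n-v\rangle\le\lim_{n\in N}\langle P_nu_n,u_n-v\rangle=0.$$
Hence $Pw=0$, and $w\in K$ by (13)(b).

**(iii)** *We have $\ell=0$.* Since $w\in K$ and $u$ solves $\mathcal P$, we have $F(u,w)\ge0$. The weak lower semicontinuity of $F(u,\cdot)$ and (16) give
$$m\ell^2\le F(u,w)+m\ell^2\le\liminf_{n\in N}h_u(u_n)\le0.$$
Therefore $u_n\to u$. ∎

**Remark 7 (Theorem 6 contains Theorem 10 of [16]).** In [16] the operator $A$ is assumed pseudomonotone instead of demicontinuous. Such an operator is demicontinuous. Indeed, if $x_n\to x$, boundedness gives $\langle Ax_n,x_n-x\rangle\to0$, and Definition 1(c) with $v=x\pm z$ gives $\langle Ax_n,z\rangle\to\langle Ax,z\rangle$.

All our other hypotheses are among those of [16]. That paper also assumes that each $P_n$ is bounded, together with the following four conditions, numbered there (7)(b), (17), (18) and (19).

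- (E1) There are $c_0,c_1\ge0$ with $\|\zeta\|\le c_0+c_1\|x\|$ for all $x\in X$ and $\zeta\in\partial j(x)$.
- (E2) There is a continuous $c_\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(x,y_1)-\varphi(x,y_2)\le c_\varphi(\|x\|)\|y_1-y_2\|$ for all $x,y_1,y_2\in X$.
- (E3) If $x_n\rightharpoonup x$ and $y_n\to y$, then $\limsup\big(\varphi(x_n,y_n)-\varphi(x_n,x_n)\big)\le\varphi(x,y)-\varphi(x,x)$.
- (E4) If $x_n\rightharpoonup x$ and $y_n\to y$, then $\limsup j^0(x_n;y_n-x_n)\le j^0(x;y-x)$.

None of these was used above.

**Remark 8.** Under the hypotheses of [16], step (i) does not even need the uniform boundedness principle. By (E1), (E2) and the boundedness of $A$, there is $L$ such that $F(v,x)\ge-L\|x-v\|$ whenever $\|v-u\|\le1$ and $x\in X$. Then $h_v\ge-L^2/(4m)$ for these $v$, and taking the supremum over them in (15) gives
$$(1-\delta_n)\|\xi_n\|\le\frac{L^2}{4m}.$$

**Remark 9.** Hypothesis (13) served only to obtain $w\in K$ in step (ii). Theorem 6 therefore remains true if (13) is replaced by
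$$n_k\uparrow\infty,\quad z_k\rightharpoonup w,\quad P_{n_k}z_k\to0\quad\Longrightarrow\quad w\in K.\tag{17}$$

## 4 Relevant Particular Cases

Condition (17) is quick to verify in the standard situations.

**(a) A fixed penalty operator.**

**Corollary 10.** *Assume (3)–(8) and $0<\lambda_n\to0$. Let $P_n=P$ for all $n$, where $P$ is monotone and demicontinuous and $K=\{x\in X:Px=0\}$. Then $u_n\to u$.*

*Proof.* Condition (10) holds, and so does (11), with $v_n=v$. Suppose that $z_k\rightharpoonup w$ and $Pz_k\to0$. Letting $k\to\infty$ in $\langle Pv-Pz_k,v-z_k\rangle\ge0$ gives $\langle Pv,v-w\rangle\ge0$ for all $v\in X$. Take $v=w+\tau y$, divide by $\tau$ and let $\tau\downarrow0$. Then $\langle Pw,y\rangle\ge0$ for all $y\in X$, so $Pw=0$. Thus (17) holds and Remark 9 applies. ∎

**(b) Perturbed constraint sets.** Sets $K_n$ converge to $K$ in the sense of Mosco [10] if:

- (M1) every point of $K$ is the strong limit of a sequence $v_n\in K_n$;
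- (M2) $n_k\uparrow\infty$, $y_k\in K_{n_k}$ and $y_k\rightharpoonup w$ imply $w\in K$.

**Corollary 11.** *Let $X$ be a Hilbert space, identified with $X^*$, and assume (3)–(8) and $0<\lambda_n\to0$. Let $K_n$ be nonempty closed convex sets converging to $K$ in the sense of Mosco, and let $P_n=I-\Pi_n$, where $\Pi_n$ is the projection onto $K_n$. Then $u_n\to u$.*

*Proof.* Since $\Pi_n$ is nonexpansive, $P_n$ is monotone and continuous. It vanishes on $K_n$, so (M1) gives (11). If $z_k\rightharpoonup w$ and $P_{n_k}z_k\to0$, then $\Pi_{n_k}z_k\rightharpoonup w$, and (M2) gives $w\in K$. Thus (17) holds. ∎

This covers the two families in [16, Corollaries 13 and 14], namely $K_n\to K$ in the Hausdorff distance, and $K_n=a_nK+b_n\theta$ with $\theta\in K$, $0<a_n\to1$ and $b_n\to0$. In both cases (M1) is immediate, and (M2) holds because $K$ is weakly closed.

**(c) Data outside the earlier hypotheses.** Let $X=\ell^2$, with standard basis $\{e_n\}$, and take
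$$Ax=3x,\qquad\varphi(x,y)=\tfrac12\|x-y\|^2,\qquad j(x)=-\tfrac12\|x\|^2.$$
Conditions (4)–(7) hold with $m_A=3$ and $\alpha_\varphi=\alpha_j=1$. Condition (E2) fails because $\varphi(0,\cdot)$ is not Lipschitz. Conditions (E3) and (E4) fail for $x_n=e_n\rightharpoonup0$ and $y_n=0$, since
$$\varphi(e_n,0)-\varphi(e_n,e_n)=\tfrac12,\qquad j^0(e_n;-e_n)=1.$$
Corollaries 10 and 11 nevertheless apply, for every $f$ and every nonempty closed convex $K$. Hence the hypotheses of Theorem 6 are strictly weaker than those of [16, Theorem 10].

For other penalty constructions for variational–hemivariational inequalities, see [7, 12].
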